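# How hard is it to prove that a network is symmetric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-turn distributed proof, the nodes of a network toss coins, an untrusted prover gives each node a certificate, and neighbors compare what they received. Since the model was introduced, the best such proof that an $n$-node network has a nontrivial automorphism has used $O(n\log n)$ bits per node, while the lower bound is logarithmic. This paper closes the gap: $\Theta(\log n)$ bits are necessary and sufficient. The same holds for proving that no nontrivial automorphism exists, where classical proofs of logarithmic size previously took four turns. The protocols use local random tests that leave the prover only polynomially many labelings of the network. That some labeling passes all tests follows from comparing, at every cut, the capacity of the cut with the entropy of the subgraph behind it. The method also gives two-turn proofs of isomorphism with $O(\sqrt n\log n)$ bits, and logarithmic proofs of isomorphism and non-isomorphism for graphs with polynomially many automorphisms.

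## 1 Introduction

Symmetry is the standard hard example in distributed verification. A network belongs to SYM if it has a nontrivial automorphism, and to ASYM otherwise. Göös and Suomela [1] showed that certifying SYM takes $\Theta(n^2)$ bits per node, as much as describing the whole graph. Tossing coins after the certificates arrive does not help [2], and the best known quantum certificates have $\tilde O(n^{5/3})$ qubits [3].

Results on interactive proofs fall into two groups. With *three or more turns*, certificates become short. Kol, Oshman and Saxena [4], who introduced the model, proved SYM in three turns with $O(\log n)$ bits. Naor, Parter and Yogev [5] reached the same size for ASYM and non-isomorphism in four turns. Quantum messages and shared randomness reduce those four turns to three [6].

With *two turns*, the distributed analogue of the class AM, much less is known. The best bound for SYM has remained the $O(n\log n)$ of [4].¹ Crescenzi, Fraigniaud and Paz [7] gave a general reduction to two turns that loses a factor of about $n$, and noted that this loss matches the known bounds for SYM. The lower bound $\Omega(\log\log n)$ of [4] was raised to $\Omega(\log n)$, as reported in [5, 6]; see [8] for shared coins. An exponential gap thus remained.

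The difficulty is that the prover picks a permutation *after* seeing the coins. A fingerprint that withstands all $n!$ choices has about $n\log n$ bits, and the network may contain a bridge that it must cross.

¹ The introduction of [8] quotes this bound as $O(\log n)$. The bound in [4] is $O(n\log n)$, as stated in [7, 9].

### 1.1 Cut capacity and its consequences for two-turn proofs

Loukas [10] proved lower bounds for graph neural networks by comparing two quantities: the *capacity* of a cut and the *entropy* of the isomorphism class behind it. When the entropy is larger, the network fails.

Here the comparison is run in the opposite direction, on all cuts at once. A subgraph behind a small cut can have $\Theta(n^2)$ bits of entropy in general. But if it must be a piece of one fixed graph $G$, then $O(k\log n)+\log|\mathrm{Aut}(G)|$ bits describe it, where $k$ is the size of its interface. Logarithmic labels supply that much capacity whenever $|\mathrm{Aut}(G)|$ is polynomial. Section 2 turns this observation into a local test that cuts the prover's choices down to $\mathrm{poly}(n)$. Section 3 derives the following bounds.

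| Problem | Earlier two-turn bound | This paper |
|---|---|---|
| SYM, all networks | $O(n\log n)$ [4] | $\Theta(\log n)$ |
| ASYM, all networks | $\tilde O(n)$ [5, 7] | $\Theta(\log n)$ |
| Isomorphism | $O(n\log n)$, by the method of [4] | $O(\sqrt n\log n)$ |
| (Non-)isomorphism, $\mathrm{poly}(n)$ automorphisms | $\tilde O(n)$ [4, 5, 7] | $O(\log n)$ |

Several ingredients are borrowed. Thinning a set by random constraints is due to Valiant and Vazirani [11], and testing its size by hashing to Goldwasser and Sipser [12]. Fingerprinting a relabeled network comes from [4], and shortening shared randomness from Newman [13]. Stabilizer chains and the pairing of a graph with one of its automorphisms are standard [14]. Summing over cuts is reminiscent of network coding [15].

The closest earlier technique is the node-by-node hash of [5]. It compresses isomorphic copies injectively, after which a global hash, checked in further turns, selects one. Here the local tests do the selecting themselves.

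## 2 Isolating the labelings of a network

Logarithms are base 2, and $N(v)$ denotes the set of neighbors of $v$.

### 2.1 Two-turn proofs

The network is a connected simple graph on $n\ge2$ nodes. The nodes know $n$ and have distinct identifiers in $\{1,\dots,n^c\}$, for a constant $c$. As in [4, 5], local computation is unrestricted. A *two-turn proof of cost $s$* has three steps:

1. Each node draws $s$ private random bits and sends them to the prover.
2. The prover, who sees the whole instance, gives each node an $s$-bit certificate.
3. Each node sends $s$ bits to each neighbor, then accepts or rejects.

On a yes-instance, some prover must make all nodes accept with probability at least $2/3$. On a no-instance, no prover may do so with probability above $1/3$.

It is easier to design *table protocols*. In these, a finite random table of any size is shown for free to the prover and to all nodes. Its distribution does not depend on the instance. The prover then assigns certificates, and each node decides after seeing those of its neighbors.

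**Lemma 2.1.** *Let $\alpha>\beta$ be constants. Suppose that a table protocol has an accepted assignment of $s$-bit certificates with probability at least $\alpha$ on yes-instances and at most $\beta$ on no-instances. Then the problem has a two-turn proof of cost $O(s+\log n)$.*

Two standard tools are used without comment [16, 4]. The prover can *announce* a value by giving it to all nodes, who compare it with their neighbors. It can also certify an announced sum modulo $q$ of locally known values with $O(\log n+\log q)$ bits, by supplying a spanning tree and the subtree sums.

### 2.2 Witnesses and the sieve

Let $G=(V,E)$ be connected, with a node coloring $\chi:V\to\{0,\dots,n^c\}$. Isomorphisms must preserve colors, and all colors are $0$ unless stated otherwise. Fix a power of two $M$.

**Definition 2.1 (Witness).** A *witness* is a pair $w=(\rho,\lambda)$ of a root $\rho\in V$ and a labeling $\lambda:V\to\{1,\dots,M^2\}$ that is injective on every $N(v)$. The witness is *injective* if $\lambda$ is injective on $V$.

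A witness determines a spanning tree $T_w$. The parent of $v\ne\rho$ is the neighbor of least label among those closer to $\rho$. Ordering children by label gives a preorder numbering $\nu_w:V\to\{0,\dots,n-1\}$. Let $t_w(v)$ be the degree of $v$ in $T_w$. The *view* of $v$ is
$$\mathrm{view}_w(v)=\big(\nu_w(v),\ t_w(v),\ \chi(v),\ \lambda(v),\ \lambda(N(v))\big).$$

**Lemma 2.2.** *There are local checks on certificates of $O(\log n+\log M)$ bits whose accepted assignments correspond one-to-one to witnesses. Each node learns its view and the numbers $\nu_w$ of its neighbors.*

**Definition 2.2 (Sieve).** The *sieve* is a random table in which each possible view passes independently, with probability $M^{-t}$ if its second entry is $t$. A witness *survives* if all its views pass.

The $n$ views of a witness are distinct, because their first entries are. Tree degrees sum to $2(n-1)$, so each witness survives with probability exactly $p=M^{-2(n-1)}$. There are at most $nM^{2n}$ witnesses. Hence the number $X$ of survivors satisfies
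$$\mathrm E[X]\le\mu:=nM^2. \tag{1}$$

The sieve also respects isomorphisms. If $\sigma:G\to G'$ is one, then $\sigma w=(\sigma(\rho),\lambda\circ\sigma^{-1})$ is a witness of $G'$ with numbering $\nu_w\circ\sigma^{-1}$ and the same views as $w$. The two witnesses survive or fail together.

### 2.3 Capacity and entropy of a cut

Bound (1) restricts a dishonest prover. The honest prover needs survivors to exist, which is less clear, since witnesses that share views are strongly correlated.

Fix an injective witness $w=(\rho,\lambda)$ and a nonempty set $S\subseteq V$. Let $B$ be the set of nodes outside $S$ that have a neighbor in $S$. Let $R$ contain the topmost node of each component of the forest $T_w[S]$. The *interface* of $S$ is $R\cup B$, and its size is $k(S)=|R|+|B|\ge1$.

**Definition 2.3 (Copy).** A *copy* is a pair $(S,\varphi)$, where $\varphi:S\cup B\to V$ is injective and every $v\in S$ satisfies $\varphi(N(v))=N(\varphi(v))$ and $\chi(\varphi(v))=\chi(v)$.

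Copies describe how witnesses overlap. Let $w'=(\rho',\lambda')$ be injective, and suppose that the set $S$ of nodes whose $w$-view is also a view of $w'$ is nonempty. For $u\in S\cup B$, the label $\lambda(u)$ occurs in a shared view. It therefore equals $\lambda'(\varphi(u))$ for a unique node $\varphi(u)$. Equality of the views makes $(S,\varphi)$ a copy, called the *overlap* of $w'$ with $w$.

Each interface node costs an overlapping witness $\log M$ bits:

**Lemma 2.3 (Capacity).** *Given that $w$ survives, the expected number of injective survivors with overlap $(S,\varphi)$ is at most $\mu M^{-k(S)}$.*

On the other hand, each interface node contributes only $\log(2n^2)$ bits of choice. Call $(R,B,\varphi|_{R\cup B})$ the *signature* of a copy. Write $\mathrm{Aut}_S$ for the group of automorphisms that fix every node outside $S$.

**Lemma 2.4 (Entropy).** *There are at most $(2n^2)^k$ signatures with interface size $k$. A signature determines $S$ and belongs to at most $|\mathrm{Aut}_S|$ copies.*

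When capacity exceeds entropy at every cut, the correlations are negligible:

**Theorem 2.1 (Isolation).** *If $M\ge10^5n^2|\mathrm{Aut}(G)|$, then $X\ge0.9\mu$ with probability at least $0.99$.*

## 3 Two-turn proofs of symmetry and isomorphism

The main result holds for all networks, whatever the size of their automorphism group.

**Theorem 3.1.**

1. *SYM and ASYM have two-turn proofs of cost $O(\log n)$.*
2. *Every two-turn proof of either problem has cost at least $\frac14\log n-O(1)$, even on trees of maximum degree three.*

The new contribution is part 1. As noted above, a logarithmic lower bound for SYM was already known. Part 2 is included so that optimality can be checked here for both problems.

In the problems ISO and NON-ISO, the network contains two connected spanning subgraphs $G_0$ and $G_1$, and each node knows which of its edges belong to each. The claim to be proved is $G_0\cong G_1$ or $G_0\not\cong G_1$, respectively. As in the four-turn protocol of [5], both graphs are available for communication.

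**Theorem 3.2.**

1. *For every $a\ge1$, ISO and NON-ISO have two-turn proofs of cost $O(\log n+\log a)$ that are sound on all instances, and complete when both graphs have at most $a$ automorphisms.*
2. *ISO has a two-turn proof of cost $O(\sqrt n\log n)$ with no restriction on automorphisms.*

The rest of this section describes the protocols. Their analysis is in Appendix A.

### 3.1 Fingerprinting a survivor

The *picture* of a witness is
$$P(w)=\{(\nu_w(v),\nu_w(u),\lambda(v)):v\in V,\ u\in N(v)\}.$$
It records the numbered graph, the labels and the root, which has number $0$. Thus $P(w)=P(w')$ exactly when $\sigma=\nu_{w'}^{-1}\circ\nu_w$ is an isomorphism of the underlying uncolored graphs and $w'=\sigma w$. Automorphisms act freely on witnesses, since numberings are bijections. The survivors of an uncolored graph therefore have exactly $X/|\mathrm{Aut}(G)|$ distinct pictures.

Encode tuples as integers below $n^3M^2$. The *fingerprint* of a set $Q$ of such integers is
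$$F(Q)=\sum_{e\in Q}z^e \bmod q,$$
where $q$ is prime and the table contains an independent uniform $z\in\mathbb F_q$. Node $v$ knows the tuples that begin with $\nu_w(v)$, so $F(P(w))$ is a certifiable sum.

A *collision* is a pair of distinct sets with equal fingerprints. By Lemma B.1, a family of expected size at most $K$ has a collision with probability at most $0.01$, for a prime with $\log q=O(\log(KnM))$. Each protocol specifies $K$ and uses this prime. It also states a lower bound on $M$, and uses the least power of two that meets it.

### 3.2 Proving symmetry

Theorem 2.1 requires a small automorphism group, so the prover first shrinks the group. For $\theta\in\{0,\dots,n^c\}$, let $\chi_\theta(v)$ be the identifier of $v$ if that is at most $\theta$, and $0$ otherwise.

**Protocol for SYM.** Take $M\ge10^5n^3$ and $K=(n+1)\mu$. The prover announces $\theta$ and supplies two witnesses $w,w'$ of $(G,\chi_\theta)$. The nodes check that both survive, that $F(P(w))=F(P(w'))$, and that the number of nodes with $\nu_w(v)\ne\nu_{w'}(v)$ is positive.

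### 3.3 Proving asymmetry

A nontrivial automorphism at least halves the number of pictures. Since this number is now polynomial, a short hash detects the difference.

**Protocol for ASYM.** Take $M\ge10^5n^2$ and $K=\mu$. The table also *marks* each element of $\mathbb F_q$ independently with probability $1/\mu$. The prover supplies a survivor $w$ such that $F(P(w))$ is marked.

### 3.4 Consequences for pairs of graphs

Take $M\ge10^5n^2a$ and $K=4\mu$, and use the same sieve for both graphs.

**Protocol for ISO.** The prover supplies a survivor of $G_0$ and a survivor of $G_1$ whose pictures have equal fingerprints.

**Protocol for NON-ISO.** Elements of $\mathbb F_q$ are marked independently with probability $1/(2\mu)$. The prover announces $b\in\{0,1\}$ and supplies survivors $w=(\rho,\lambda)$ and $w'$ of $G_b$. The nodes check that $F(P(w))=F(P(w'))$ and that the fingerprint of
$$P(w,w')=\{(\nu_w(v),\nu_w(u),\lambda(v),\nu_{w'}(v)):v\in V,\ u\in N_{G_b}(v)\}$$
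is marked.

For ISO with arbitrary groups, the prover may weaken the sieve at about $\sqrt n$ nodes. It pays for this by passing additional tests on identifiers. Appendix A.8 gives the details.

## 4 Conclusion

Symmetry and asymmetry both have two-turn complexity $\Theta(\log n)$. The reason is that, within one graph with few automorphisms, the entropy behind a cut never exceeds the capacity that logarithmic labels provide.

Two limitations remain. First, the list of tables in Lemma 2.1 is found by exhaustive search, which the model permits; no efficient deterministic construction is given. Second, for graphs with very large automorphism groups, the bound for ISO is not known to be tight, and no sublinear bound is obtained for NON-ISO.

## Broader Impact

This work is theoretical. It shows that a network can check certain claims about its own structure after a single exchange with an untrusted party, without cryptographic assumptions.

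## A Deferred proofs

### A.1 Proof of Lemma 2.1

This is Newman's argument [13]. Call a table *good* for an instance if some certificate assignment is accepted, and put $\delta=(\alpha-\beta)/4$. There are $2^{\mathrm{poly}(n)}$ instances on $n$ nodes. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(n)$ tables has the following property: for every instance, the fraction of good tables in the list is within $\delta$ of the probability that a random table is good. Take its length to be a power of two. All nodes use the lexicographically first such list.

Each node draws $r$ independent indices into the list, for a constant $r$. The prover announces the least identifier and the indices drawn by its owner, and gives each node its distance to the owner. Every node checks that its own identifier is not smaller than the announced one. A node at positive distance checks that some neighbor has smaller distance. A node at distance zero checks that the announced identifier and indices are its own. These checks force the announcement to be correct.

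The prover also announces at least $r(\alpha+\beta)/2$ of the $r$ positions, and supplies accepted certificates for each corresponding table. The selected tables are independently good with probability at least $\alpha-\delta$ on a yes-instance, and at most $\beta+\delta$ on a no-instance. By Hoeffding's inequality, the error is at most $e^{-2r\delta^2}\le1/3$ for a large enough constant $r$. ∎

### A.2 Proof of Lemma 2.2

Node $v$ receives a label $\lambda(v)$, a parent label $\pi(v)\in\{0,\dots,M^2\}$, and integers $d(v),\mathrm{size}(v),\nu(v)\in\{0,\dots,n\}$. It checks the following.

1. Its neighbors have distinct labels, and $|d(u)-d(v)|\le1$ for each neighbor $u$.
2. If $d(v)>0$, some neighbor $u$ has $d(u)=d(v)-1$, and $\pi(v)$ is the least label of such a neighbor. If $d(v)=0$, then $\pi(v)=\nu(v)=0$ and $\mathrm{size}(v)=n$.
3. If $u_1,\dots,u_r$ are the neighbors with $\pi(u_i)=\lambda(v)$, in label order, then
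$$\mathrm{size}(v)=1+\sum_i\mathrm{size}(u_i),\qquad \nu(u_j)=\nu(v)+1+\sum_{i<j}\mathrm{size}(u_i).$$

The values defined by a witness pass these checks.

Conversely, suppose all checks pass. Each nonzero $\pi(v)$ names exactly one neighbor, and $d$ decreases along these pointers, so they form a forest. By induction from the leaves, the sizes are the true subtree sizes. Every root has size $n$, so there is a single root $\rho$.

Following parents shows $d(v)\ge\mathrm{dist}(\rho,v)$, and check 1 gives the reverse inequality. The tree is therefore $T_w$ for $w=(\rho,\lambda)$, and check 3 forces $\nu=\nu_w$. Thus $w$ determines every field. ∎

### A.3 Proof of Lemma 2.3

Write $t(S)=\sum_{v\in S}t_w(v)$. The forest $T_w[S]$ has $|S|-|R|$ edges. A tree edge with exactly one end in $S$ has its child end in $R\cup B$, and distinct tree edges have distinct child ends. Hence
$$t(S)\le2(|S|-|R|)+|R|+|B|=2|S|-|R|+|B|.$$

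The overlap prescribes $\lambda'$ on $|S|+|B|$ nodes, so at most $nM^{2(n-|S|-|B|)}$ witnesses have this overlap. Given that $w$ survives, each of them survives with probability $pM^{t(S)}$, because exactly the shared views are already known to pass. Since $nM^{2n}p=\mu$,
$$nM^{2(n-|S|-|B|)}\cdot pM^{t(S)}\le\mu M^{-|R|-|B|}=\mu M^{-k(S)}. \tag{2}$$
∎

### A.4 Proof of Lemma 2.4

A signature is specified by $k$ triples, each giving a node, its image, and whether the node lies in $R$ or in $B$. There are at most $(2n^2)^k$ such lists.

Every node of $S$ is reachable from $R$ inside $S$, and all neighbors of $S$ lie in $S\cup B$. So $S$ is exactly the set reachable from $R$ in $G-B$.

The map $\varphi$ preserves the edges inside $S$. Also, $\varphi(S)$ is disjoint from $\varphi(B)$, and all its neighbors lie in $\varphi(S)\cup\varphi(B)$. So $\varphi(S)$ is exactly the set reachable from $\varphi(R)$ in $G-\varphi(B)$. The signature thus determines both $S$ and $\varphi(S)$.

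Suppose $\varphi_1$ and $\varphi_2$ have the same signature. Then $\psi=\varphi_2^{-1}\circ\varphi_1$ permutes $S$, fixes $B$ pointwise and preserves colors. For $v\in S$,
$$\varphi_2(\psi(N(v)))=N(\varphi_1(v))=N(\varphi_2(\psi(v)))=\varphi_2(N(\psi(v))),$$
so $\psi(N(v))=N(\psi(v))$.

Extend $\psi$ by the identity to all of $V$. It maps edges that meet $S$ to edges and fixes all other edges, so $\psi\in\mathrm{Aut}_S$. For a fixed $\varphi_2$, the map $\varphi_1=\varphi_2\circ\psi$ therefore has at most $|\mathrm{Aut}_S|$ possibilities. ∎

### A.5 Proof of Theorem 2.1

Let $Y\le X$ count the injective survivors. A uniform labeling is injective with probability at least $1-n^2/M^2$, so $0.99\mu\le\mathrm E[Y]\le\mu$.

Witnesses with no common view survive independently. Group all other ordered pairs $(w,w')$, including those with $w'=w$, by $w$ and by their overlap. Lemmas 2.3 and 2.4 give
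$$\mathrm{Var}(Y)\le\sum_{w\text{ injective}}p\sum_{(S,\varphi)}\mu M^{-k(S)}
\le\mu^2|\mathrm{Aut}(G)|\sum_{k\ge1}\Big(\frac{2n^2}{M}\Big)^k\le4\cdot10^{-5}\mu^2.$$
By Chebyshev's inequality, $\Pr[Y<0.9\mu]\le4\cdot10^{-5}/0.09^2<0.01$. ∎

### A.6 Proof of Theorem 3.1

In both protocols $M$ and $q$ are polynomial in $n$, so certificates have $O(\log n)$ bits. By Lemma 2.1, a constant gap in acceptance probability suffices for part 1.

**SYM, completeness.** The group $\mathrm{Aut}(G,\chi_\theta)$ consists of the automorphisms fixing every node with identifier at most $\theta$. It is nontrivial for $\theta=0$ and trivial for $\theta=n^c$. Choose the largest $\theta$ for which it is nontrivial, and call the group $A$. Some node then has identifier $\theta+1$, and its stabilizer in $A$ is trivial. By the orbit-stabilizer theorem, $|A|\le n$.

By Theorem 2.1, $(G,\chi_\theta)$ has a survivor $w$ with probability at least $0.99$. Take $w'=\sigma w$ for a nontrivial $\sigma\in A$. It survives, has the same picture and has a different numbering, so all checks pass.

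**SYM, soundness.** There are at most $n+1$ distinct colorings $\chi_\theta$. By (1), their survivors have at most $K$ pictures in expectation. If $G$ is asymmetric and $\nu_w\neq\nu_{w'}$, then $P(w)\ne P(w')$. Acceptance therefore requires a collision, which has probability at most $0.01$.

**ASYM, completeness.** Distinct witnesses of an asymmetric graph have distinct pictures. With probability at least $0.98$, there are at least $0.9\mu$ survivors and no collision among their pictures. The marks are independent of this event. So the acceptance probability is at least $0.98(1-e^{-0.9})>0.58$.

**ASYM, soundness.** The survivors of a symmetric graph have at most $X/2$ pictures. Some fingerprint among these is marked with probability at most $\mathrm E[X]/(2\mu)\le0.5$.

**Lower bound.** As in [1, 4, 10], two graphs are joined across a bridge. Let $n\ge12$ and $L=\lfloor n/6\rfloor-1$. For $x\in\{0,1\}^L$, build a tree $H_x$ from a path $u_0,\dots,u_{2L+2}$ by attaching a leaf to $u_{2i-1+x_i}$ for each $i=1,\dots,L$. Join the nodes $u_0$ of $H_x$ and $H_y$ by a path with $n-6L-6$ interior nodes. Assign identifiers independently of $x$ and $y$.

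The resulting tree has maximum degree three. Its unique longest path joins the two nodes $u_{2L+2}$, and each node of this path carries at most one attached leaf. The only possible nontrivial automorphism is thus the reflection, which exists exactly when $x=y$.

Consider a two-turn proof of cost $s$ for SYM or ASYM. Alice simulates $H_x$ and Bob simulates the other nodes, each drawing the coins of their own nodes. One edge joins the two sides, and it carries $2s$ bits in total.

Alice computes the set of message pairs on this edge that are consistent with some certificate assignment making all her nodes accept. Bob does the same. The prover can make every node accept exactly when the two sets intersect. By sending these sets to a referee, using $2^{2s}$ bits each, the players decide whether $x=y$ with error at most $1/3$. Lemma B.2 gives $2^{2s}=\Omega(\sqrt n)$. ∎

### A.7 Proof of Theorem 3.2, part 1

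Certificates have $O(\log n+\log a)$ bits. Let $X_b$ be the number of survivors of $G_b$.

**ISO.** Suppose $\sigma:G_0\to G_1$ is an isomorphism and $|\mathrm{Aut}(G_0)|\le a$. With probability at least $0.99$, $G_0$ has a survivor $w$, and then the pair $(w,\sigma w)$ is accepted. Non-isomorphic graphs share no picture, so for them acceptance requires a collision. This has probability at most $0.01$.

**NON-ISO.** An *object* of $G_b$ is a set $P(w,\sigma w)$, where $w$ survives and $\sigma\in\mathrm{Aut}(G_b)$. An object encodes exactly the picture $P(w)$ and the permutation $\nu_w\sigma^{-1}\nu_w^{-1}$, which ranges over all automorphisms of the numbered graph. Each of the $X_b/|\mathrm{Aut}(G_b)|$ pictures thus gives $|\mathrm{Aut}(G_b)|$ objects, so $G_b$ has exactly $X_b$ objects. The pictures and objects of both graphs together number at most $K=4\mu$ in expectation.

If the graphs are not isomorphic, they share no object. If both also have at most $a$ automorphisms, then with probability at least $0.97$ there are at least $1.8\mu$ objects with distinct fingerprints. The acceptance probability is at least $0.97(1-e^{-0.9})>0.57$.

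If the graphs are isomorphic, they have the same $X_0$ objects. Barring a collision, an accepted pair has $P(w)=P(w')$, so $P(w,w')$ is one of these objects. The acceptance probability is at most $0.01+\mathrm E[X_0]/(2\mu)\le0.51$.

Neither soundness bound uses the restriction on automorphisms. Lemma 2.1 completes the proof. ∎

### A.8 Proof of Theorem 3.2, part 2

Let $\ell=\lceil\sqrt n\rceil$, $m=\lceil n/\ell\rceil$, $D=400n$ and $M\ge10^5n^{2\ell+2}$. For $j=1,\dots,m$, *block $j$* of a witness is the tuple of nodes with numbers in $[(j-1)\ell,j\ell)$, in increasing order.

**Protocol.** The prover announces *credits* $\kappa\in\{0,\dots,\lceil\ell\log n\rceil\}^m$ and supplies a witness for each graph. Set $\kappa(v)=\kappa_j$ if $v$ is the last node of block $j$, and $\kappa(v)=0$ otherwise. Write $\kappa(S)=\sum_{v\in S}\kappa(v)$ and $|\kappa|=\sum_j\kappa_j$. The nodes make three checks.

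1. Every view, extended by the entry $\kappa(v)$, must pass the sieve. An extended view passes independently with probability $2^{\kappa(v)}M^{-t_w(v)}\le1$.
2. For each block $j$, the triple consisting of $j$, $\kappa_j$ and the block's tuple of identifiers must pass a second table. Each triple passes independently with probability $\min\{1,D2^{-\kappa_j}\}$.
3. The two pictures must have equal fingerprints.

Check 2 is made by the last node of the block. To enable it, each node $v$ receives two lists. The list $\mathrm{in}(v)$ holds the last $\ell$ identifiers in preorder up to and including $v$, or all of them if there are fewer. The list $\mathrm{out}(v)$ is the in-list of the last node in the subtree of $v$.

The root checks its in-list directly, and every node checks that its in-list ends in its own identifier. A node with children $u_1,\dots,u_r$ checks that $\mathrm{in}(u_1)$ advances $\mathrm{in}(v)$ by one entry, that $\mathrm{in}(u_{i+1})$ advances $\mathrm{out}(u_i)$ by one entry, and that $\mathrm{out}(v)=\mathrm{out}(u_r)$. A leaf checks that $\mathrm{out}(v)=\mathrm{in}(v)$. Induction along the depth-first traversal shows that all lists are correct.

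**Soundness.** For fixed $\kappa$, a witness passes checks 1 and 2 with probability at most $p2^{|\kappa|}\cdot D^m2^{-|\kappa|}=pD^m$. Over both graphs and all credit vectors, the expected number of passing witnesses is therefore at most
$$K=2\mu D^m(\ell\log n+2)^m=2^{O(\sqrt n\log n)}.$$
With this $K$, non-isomorphic graphs are accepted with probability at most $0.01$, by Lemma B.1. All certificates have $O(\sqrt n\log n)$ bits.

**Completeness: check 1.** For an injective witness $w$ of $G_0$, let $A_j$ be the group of automorphisms fixing its first $j$ blocks pointwise. The index $i_j=|A_{j-1}|/|A_j|$ is the size of the orbit of block $j$ under $A_{j-1}$, so $i_j\le n^\ell$. Give $w$ the credits $\kappa^w_j=\lceil\log i_j\rceil$.

The first step is to show that every nonempty $S$ satisfies
$$|\mathrm{Aut}_S|\le2^{\kappa^w(S)}\,n^{2\ell k(S)}. \tag{3}$$
Write $|\mathrm{Aut}_S|$ as the product over $j$ of $|\mathrm{Aut}_S\cap A_{j-1}|/|\mathrm{Aut}_S\cap A_j|$. The $j$-th factor is at most $i_j$, and it equals $1$ if block $j$ misses $S$. The blocks contained in $S$ contribute at most $2^{\kappa^w(S)}$ in total.

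Each remaining block contains two consecutively numbered nodes on opposite sides of the cut $(S,V\setminus S)$. Between its first visits to them, the depth-first traversal crosses a tree edge of this cut. There are at most $k(S)$ such edges, as shown in A.3, and each is traversed twice. So at most $2k(S)$ blocks remain, each contributing at most $n^\ell$. This proves (3).

Now let $Z=\sum_w Z_w$, summed over the injective witnesses. Here $Z_w=2^{-|\kappa^w|}$ if $w$ passes check 1 with credits $\kappa^w$, and $Z_w=0$ otherwise. Then $\mathrm E[Z_w]=p$, so $0.99\mu\le\mathrm E[Z]\le\mu$.

Define overlaps using extended views; they are still copies. Witnesses with no common extended view give independent variables, and a pair with overlap $(S,\varphi)$ satisfies
$$\mathrm E[Z_wZ_{w'}]=p^2M^{t(S)}2^{-\kappa^w(S)}.$$
Summing as in A.5, and using (2), Lemma 2.4 and (3), gives
$$\mathrm{Var}(Z)\le\mu^2\sum_{k\ge1}\Big(\frac{2n^{2\ell+2}}{M}\Big)^k\le4\cdot10^{-5}\mu^2.$$
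By Chebyshev's inequality, some $w$ passes check 1 with probability at least $0.99$. Choose it using the sieve alone, and announce $\kappa=\kappa^w$.

**Completeness: checks 2 and 3.** For $j=1,\dots,m$ in turn, move the current witness by an automorphism that fixes its first $j-1$ blocks, chosen so that block $j$ passes check 2. Such moves preserve the extended views, the picture and the indices $i_j$.

At step $j$ there are $i_j>2^{\kappa_j-1}$ distinct identifier tuples to choose from. Their table entries are independent of the earlier steps, because $j$ is part of the triple. The step therefore fails with probability at most $e^{-D/2}\le2/D$.

Do the same in $G_1$, starting from the image of $w$ under a fixed isomorphism. By a union bound, some step in one of the graphs fails with probability at most $4m/D\le0.01$. Otherwise both final witnesses pass checks 1 and 2 and have the same picture. The acceptance probability is at least $0.98$, and Lemma 2.1 applies. ∎

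## B Helpful lemmata

**Lemma B.1.** *Let $\mathcal F$ be a random family of subsets of $\{0,\dots,n^3M^2-1\}$, independent of $z$, with $\mathrm E|\mathcal F|\le K$ and $K\ge1$. Let $q$ be the least prime above $10^7K^2n^3M^2$. Then $\mathcal F$ contains a collision with probability at most $0.01$.*

*Proof.* By Markov's inequality, $|\mathcal F|\le200K$ except with probability $0.005$. The fingerprints of two distinct sets differ by a nonzero polynomial in $z$ of degree below $n^3M^2$, so they agree with probability at most $n^3M^2/q$. A union bound over at most $2\cdot10^4K^2$ pairs adds at most $0.002$. ∎

**Lemma B.2 (Newman and Szegedy [17]; Babai and Kimmel [18]).** *Suppose Alice and Bob hold $x,y\in\{0,1\}^L$, use independent private coins, and each send one message to a referee. If the referee decides whether $x=y$ with error at most $1/3$ on every input, then the longer message has $\Omega(\sqrt L)$ bits.*
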